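\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Estimation of the CKLS elasticity at an arbitrary and unknown sampling frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the elasticity $k\in[\frac12,1]$ of the CKLS diffusion from $n$ discrete observations when the drift, the volatility scale and the observation times are all unknown. The estimator minimizes an explicit strictly convex function of one variable. It rests on a level-crossing identity that is exact for every sampling step, so no discretization error arises. With a single data-driven standard error, it is asymptotically standard normal uniformly over all steps $\Delta\in(0,\infty)$, and more generally over renewal schemes such as Poisson sampling (for $k=1$ the gaps must be bounded). No condition links $n$ and $\Delta$, and Feller's condition is not needed. For $\frac12<k<1$ we prove matching lower bounds. The rate $\sqrt{n\min(1,n\Delta)}$ is optimal for bounded $\Delta$, and under equidistant sampling the estimator is asymptotically efficient as soon as $\Delta\to0$ and $n\Delta\to\infty$. These results replace the $\sqrt{n\Delta}$ limit theorem stated by Ning and Shimizu for known nuisance parameters and $n\Delta^2\to0$. We also show that their estimator is inconsistent for every $k\in(\frac12,1)$.
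\end{abstract}

\section{Introduction}
The Chan--Karolyi--Longstaff--Sanders (CKLS) model \cite{CKLS} describes a mean-reverting short rate whose volatility is a power of its level. The exponent, called the elasticity, equals $\frac12$ in the Cox--Ingersoll--Ross model and $1$ in the Brennan--Schwartz model.

\begin{definition}
Let $W$ be a Wiener process on $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\PP)$. The CKLS process with level $a$, mean-reversion speed $b$, volatility scale $\sigma$ and elasticity $k$ solves
\begin{equation}\label{sde}
d\lambda_t=(a-b\lambda_t)\,dt+\sigma\lambda_t^k\,dW_t,\qquad \lambda_0=x_0>0 .
\end{equation}
We write $v(x)=\sigma^2x^{2k}$, and $\pi$ for both the invariant law and its density. The standard properties that we use are listed in Lemma~\ref{facts} of Appendix~\ref{app}.
\end{definition}

Our starting point is the main theorem of Ning and Shimizu \cite{NS25}. It states a central limit theorem at rate $\sqrt{n\Delta}$ for an explicit estimator of $k$. It assumes that $a,b,\sigma$ are known, that $\frac12\le k<1$, with Feller's condition $2a\ge\sigma^2$ if $k=\frac12$, and that the step $\Delta$ satisfies $n\Delta\to\infty$ and $n\Delta^2\to0$. We raise the rate to $\sqrt n$ with the optimal constant, include $k=1$, and remove the other assumptions just listed. A different estimator is needed for this, because the one in \cite{NS25} converges to a number below $\frac12$ whenever $\frac12<k<1$ (Proposition~\ref{prop:NS}). The closest earlier work falls into three groups.

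\medskip\noindent
(i) \textbf{The CKLS drift.} Mishura, Ralchenko and Dehtiar \cite{MRD} treat continuous observations. For known $\sigma$ and $k$, Ning and Shimizu \cite{NSLAN} prove local asymptotic normality and give an explicit efficient drift estimator under $\Delta\to0$ and $n\Delta\to\infty$ alone. They use the exact conditional mean. The corresponding tool for $k$ would be the conditional variance, for which no closed form is known when $\frac12<k<1$.

\medskip\noindent
(ii) \textbf{The elasticity.} The moment conditions of \cite{CKLS} come from the Euler scheme and hold only approximately. Pathwise procedures are given in \cite{Dok,MRD}, and a small-noise CEV model on a fixed horizon is studied in \cite{NSCEV}. Conley, Hansen, Luttmer and Scheinkman \cite{CHLS} use the exact moment conditions of \cite{HS} and allow unobserved random sampling times. Their asymptotics concern one fixed sampling scheme.

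\medskip\noindent
(iii) \textbf{General diffusions.} In regular models, the rate $\sqrt n$ for volatility parameters and the form of the Fisher information are classical \cite{GCJ,Gobet}. The explicit efficient contrasts of Kessler \cite{Kessler} require $n\Delta^p\to0$, and the contrast depends on $p$. S{\o}rensen \cite{Sor} needs no such condition for exact martingale estimating functions, but these require exact conditional moments, and his Lipschitz assumption excludes $k<1$. Jacobsen \cite{Jac} constructs estimators that are valid for each fixed $\Delta$ and nearly efficient for small $\Delta$. Closest to our construction is the nonparametric spectral estimator of Chorowski \cite{Cho} for reflected diffusions, which also multiplies increments of a test function by increments of an eigenfunction. It is rate optimal for a fixed step and for a fixed horizon, and joint asymptotics in the two are left open there.

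\medskip
To our knowledge, no earlier estimator of $k$ has a limit theorem that is uniform over the sampling step, and no explicit one is known to be efficient when $\Delta\to0$ arbitrarily slowly. One estimator will be shown to have both properties.

\section{Assumptions, Main Results and Plan of the Proofs}
\subsection{Standing Assumptions}
\begin{assumption}[Parameters]\label{ass1}
The parameters satisfy $a,b,\sigma>0$ and $\frac12\le k\le1$. They are fixed and unknown.
\end{assumption}

\begin{assumption}[Sampling]\label{ass2}
We observe $X_i=\lambda_{t_i}$ for $i=0,\dots,n$, where $t_0=0$, but not the times $t_i$. The gaps $\delta_i=t_i-t_{i-1}$ are i.i.d.\ and independent of $W$. Their law $\gamma$ may depend on $n$ and belongs to the following class $\mathcal G$, in which $K\ge2$ is an arbitrary constant: $\gamma$ is a law on $(0,\infty)$ with finite mean $\Delta$ and
\[
\E\exp\{\delta_1/(K\Delta)\}\le2 .
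\]
If $k=1$, we also require $\delta_1\le K$.
\end{assumption}

For $k<1$, the class $\mathcal G$ contains every equidistant scheme and every Poisson scheme. We put
\[
T=n\Delta,\quad s_n=\sqrt{1\wedge T},\quad r_n=\sqrt n\,s_n,\quad
\tau=\frac{\E(1-e^{-b\delta_1})}{b},\quad \varkappa=\frac{3\,\E\delta_1^2}{\Delta^2}-1 .
\]
Under equidistant sampling, $\varkappa=2$.

\subsection{Main Result: The Estimator and Its Standard Error}
\noindent\textbf{First Step: A convex contrast.}
Let $I_i$ be the interval with endpoints $X_{i-1}$ and $X_i$, and $|I_i|$ its length. Sums run over $i=1,\dots,n$ unless indicated. Put
\[
\bar\ell=\frac1n\sum\log X_{i-1},\qquad S_n^2=\frac1n\sum(\log X_{i-1}-\bar\ell)^2 .
\]
The estimator $\hat k_n$ is the minimizer over $\kappa\in\R$ of
\begin{equation}\label{contrast}
\mathcal C_n(\kappa)=\sum|I_i|\int_{I_i}e^{-2\kappa(\log u-\bar\ell)}du
=e^{2\kappa\bar\ell}\sum(X_i-X_{i-1})\frac{X_i^{1-2\kappa}-X_{i-1}^{1-2\kappa}}{1-2\kappa},
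\end{equation}
where the last fraction means $\log(X_i/X_{i-1})$ at $\kappa=\frac12$. For $n\ge2$, almost surely, the observations are positive and $e^{\bar\ell}$ lies strictly between the smallest and the largest of them. Hence $\mathcal C_n$ is strictly convex and tends to infinity in both directions, so $\hat k_n$ exists and is unique.

\medskip\noindent\textbf{Second Step: A standard error.}
Split $\{1,\dots,n\}$ into consecutive blocks $B$ of length $M=\lceil n^{1/3}\rceil$, the last one possibly shorter. For $y\in\R^n$ define the seminorm
\begin{equation}\label{block}
\|y\|_\B^2=\frac1n\sum_B\Big(\sum_{i\in B}y_i\Big)^2\le\frac Mn\sum y_i^2 .
\end{equation}
The residuals and the standard error are
\[
\hat U_i=\frac{|I_i|\int_{I_i}(\log u-\bar\ell)\,u^{-2\hat k_n}du}{\frac1n\sum_j|I_j|\int_{I_j}u^{-2\hat k_n}du}-(\log X_{i-1}-\bar\ell),
\qquad \hat e_n=\frac{\|\hat U\|_\B}{2\sqrt n\,S_n^2}.
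\]
Both $\hat k_n$ and $\hat e_n$ are functions of $X_0,\dots,X_n$ alone.

\medskip\noindent\textbf{A variant for known parameters.}
If $b$, $\sigma$ and the step are known, as in \cite{NS25}, let $\tilde k_n$ minimize
\[
\frac1{\sigma^2\tau}\sum|I_i|\int_{I_i}u^{-2\kappa}du+2n\kappa\bar\ell .
\]
This function is strictly convex. By $e^y\ge1+y$ it is at least $n+n\log\{\mathcal C_n(\kappa)/(n\sigma^2\tau)\}$, so it too has a unique minimizer.

\subsection{Main Result: Uniform Normality and Optimality}
Assumptions~\ref{ass1} and~\ref{ass2} hold throughout. We write $N$ for a standard normal variable and $\Phi$ for its distribution function.

\begin{theorem}[Central limit theorem, uniform in the sampling scheme]\label{thm:uniform}
As $n\to\infty$,
\[
\sup_{\gamma\in\mathcal G}\ \sup_{z\in\R}\ \big|\PP(\hat k_n-k\le z\hat e_n)-\Phi(z)\big|\longrightarrow0 .
\]
Along every sequence of laws in $\mathcal G$, both $r_n\hat e_n$ and its reciprocal are $O_p(1)$. In particular, $\hat k_n-k=O_p(r_n^{-1})$.
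\end{theorem}

\begin{theorem}[High-frequency limit]\label{thm:hf}
If $\Delta\to0$, then $2S_n\sqrt{n/\varkappa}\,(\hat k_n-k)\xrightarrow{d}N$. If moreover the sampling is equidistant and $n\Delta\to\infty$, then, stably with respect to $\sigma(\bigcup_t\mathcal F_t)$,
\[
\sqrt n(\hat k_n-k)\longrightarrow\mathcal N\Big(0,\frac1{2\Var_\pi(\log)}\Big),\qquad
\sqrt n(\tilde k_n-k)\longrightarrow\mathcal N\Big(0,\frac1{2\pi(\log^2)}\Big).
\]
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Let $\frac12<k<1$, and let $k_n^*$ be any estimator, which may use $a$, $b$ and the times $t_i$.
\begin{enumerate}[(i)]
\item There is $c>0$ with the following property. For all $n$, all $\gamma\in\mathcal G$ with $\Delta\le K$ and all $0<\eta\le c/(1\vee r_n)$, the absolute error of $k_n^*$ is at least $\eta/2$ with probability at least $\frac14$ under one of the parameters $(\sigma,k)$ and $(\sigma x_0^{-\eta},k+\eta)$.
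\item Let the sampling be equidistant with $\Delta\to0$ and $n\Delta\to\infty$. Let $\E_{n,\vartheta}$ refer to the parameter $(\sigma e^{\vartheta_1/\sqrt n},k+\vartheta_2/\sqrt n)$, and let $l:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. Then
\[
\sup_{F\subset\R^2\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\vartheta\in F}\ \E_{n,\vartheta}\,l\big(|\sqrt n(k_n^*-k)-\vartheta_2|\big)\ \ge\ \E\,l\Big(\frac{|N|}{\sqrt{2\Var_\pi(\log)}}\Big),
\]
with equality for $\hat k_n$. If $\sigma$ is known, so that $F\subset\{0\}\times\R$, the bound holds with $\pi(\log^2)$ in place of $\Var_\pi(\log)$, with equality for $\tilde k_n$.
\end{enumerate}
\end{theorem}

For comparison, let $m_n(q)=n^{-1}\sum X_{i-1}^q$. Given an initial estimator $\check k_n$, the estimator of \cite{NS25} is
\[
k_n^{\rm NS}=1-\frac{\sigma^2(1-\check k_n)^2}{b}\,\frac{m_n(2-2\check k_n)}{m_n(4-4\check k_n)-m_n(2-2\check k_n)^2}.
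\]

\begin{proposition}\label{prop:NS}
Let $\frac12<k<1$, $\Delta\to0$, $n\Delta\to\infty$ and $\check k_n\xrightarrow{p}k$. Then $k_n^{\rm NS}$ converges in probability to a constant strictly smaller than $\frac12$.
\end{proposition}

\begin{remark}[The change of measure in \cite{NS25}]
The consistency and central limit theorems in the December 2025 version of \cite{NS25} therefore fail for $\frac12<k<1$. They are derived under an auxiliary measure and carried back by the invariance of stable convergence under equivalent measures. That principle concerns one fixed $\sigma$-field, whereas the horizon tends to infinity there. We use no result of \cite{NS25}.
\end{remark}

\begin{remark}[Scope]
For a fixed step or for random gaps we claim the optimal rate, but not the optimal constant. The uniformity in Theorem~\ref{thm:uniform} is over sampling schemes, at each fixed parameter. Elasticities outside $[\frac12,1]$ are not treated.
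\end{remark}

\noindent\textit{Sketch of argument.}
Section~\ref{sec:identity} shows that the sums in \eqref{contrast} have explicit stationary expectations, in which the sampling scheme enters only through the factor $\tau$. Section~\ref{sec:mart} uses the same identity to bound their variances uniformly in the scheme, and approximates them by martingales when $\Delta\to0$. Section~\ref{sec:limit} derives limit theorems from a fixed initial state, and Section~\ref{sec:proofs} passes to the estimators by convexity. Section~\ref{sec:lower} proves the lower bounds in a larger experiment whose likelihood is explicit.

\section{An Exact Level-Crossing Identity}\label{sec:identity}
We write $\PP_x$ and $\PP_\pi$ when $\lambda_0=x$ and $\lambda_0\sim\pi$, so that $\PP=\PP_{x_0}$. In this section and the next, $\|\cdot\|_q$ is the norm of $L^q(\pi)$ or $L^q(\PP_\pi)$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\pi)$. Positive constants $c,C$ never depend on $n$ or on $\gamma\in\mathcal G$. We extend the gaps to an infinite sequence, and let $\HH_i$ be generated by $\lambda_0$, $\delta_1,\dots,\delta_i$ and $W$ up to time $t_i$.

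Let $P_t=e^{t\A}$ be the semigroup of $\lambda$. The chain $(X_i)$ has transition operator $P=\hat\gamma(-\A)$, where $\hat\gamma(y)=\E e^{-y\delta_1}$. Assumption~\ref{ass2} gives $\E\delta_1^q\le C_q\Delta^q$, and hence $\PP(\delta_1\ge\Delta/2)\ge c$ by the Paley--Zygmund inequality. Therefore
\begin{equation}\label{tau}
1-\hat\gamma(y)\ge c(1\wedge y\Delta),\qquad c(1\wedge\Delta)\le\tau\le\Delta,\qquad \Delta-\tau\le C\Delta^2 .
\end{equation}
For a function $w$ on $(0,\infty)$ define
\[
J_i(w)=\frac{|I_i|}{\tau}\int_{I_i}\frac{w(u)}{v(u)}\,du,\qquad U_i(w)=J_i(w)-w(X_{i-1}).
\]

\subsection{The Identity and the Spectral Gap}
The next lemma is the zero-bias identity for exchangeable pairs with linear regression, due to Goldstein and Reinert \cite{GR}, applied to $(X_0,X_1)$. A\"it-Sahalia \cite{AS} used \eqref{stein} to recover a diffusion coefficient from the invariant density.

\begin{lemma}\label{lem:identity}
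If $w\ge0$ or $w\in L^1(\pi)$, then $\E_\pi J_1(w)=\pi(w)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{facts}(iii), $\pi$ has mean $a/b$ and
\begin{equation}\label{stein}
\int_u^\infty\Big(x-\frac ab\Big)\pi(x)\,dx=\frac{v(u)\pi(u)}{2b}.
\end{equation}
Almost surely $|I_1|\one_{\{u\in I_1\}}=(X_0-X_1)(\one_{\{X_0>u\}}-\one_{\{X_1>u\}})$. The pair $(X_0,X_1)$ is exchangeable, and $\E_\pi[X_0-X_1\mid X_0]=b\tau(X_0-a/b)$. Hence
\[
\E_\pi\big[|I_1|\one_{\{u\in I_1\}}\big]=2\,\E_\pi\big[(X_0-X_1)\one_{\{X_0>u\}}\big]=\tau v(u)\pi(u).
\]
Multiply by $w(u)/(\tau v(u))$ and integrate over $u$.
\end{proof}

Inequality \eqref{poincare} below is a known variance bound \cite{CP}. We include the short proof because we need the case of equality.

\begin{lemma}\label{lem:gap}
If $h$ is locally absolutely continuous and $\pi(vh'^2)<\infty$, then
\begin{equation}\label{poincare}
\Var_\pi(h)\le\frac{\pi(vh'^2)}{2b},
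\end{equation}
with strict inequality unless $h$ is affine. For $g\in L^2(\pi)$ with $\pi(g)=0$ and for $j\ge1$,
\begin{equation}\label{varsum}
\frac1j\Big\|\sum_{i\le j}g(X_{i-1})\Big\|_2^2\le C\Big(\|g\|_2^2+\frac{\langle g,(-\A)^{-1}g\rangle}{\Delta}\Big)\le\frac{C\|g\|_2^2}{1\wedge\Delta}.
\end{equation}
\end{lemma}
\begin{proof}
Let $I$ be the interval between two independent variables with law $\pi$. The computation in Lemma~\ref{lem:identity} gives $\E[|I|\one_{\{u\in I\}}]=v(u)\pi(u)/b$. By the Cauchy--Schwarz inequality,
\[
2\Var_\pi(h)=\E\Big(\int_Ih'\Big)^2\le\E\Big[|I|\int_Ih'^2\Big]=\frac{\pi(vh'^2)}b,
\]
and equality forces $h'$ to be constant almost everywhere.

By Lemma~\ref{facts}(ii) it follows that $-\A\ge b$ on centered functions. Since $P$ is positive semidefinite, the left side of \eqref{varsum} is at most $2\sum_{r\ge0}\langle g,P^rg\rangle$. Now use the spectral theorem and the bound $(1-\hat\gamma(y))^{-1}\le C(1+1/(y\Delta))$ from \eqref{tau}.
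\end{proof}

\subsection{Moment Bounds without Feller's Condition}
Let $L(x)=\int_1^xv^{-1/2}$ and $D=|L(X_1)-L(X_0)|$.

\begin{lemma}\label{lem:moments}
For every $q\ge1$ we have $\|D\|_q\le C_q\sqrt\tau$ and $\|J_1(|w|)\|_q\le C_q\|w\|_{2q}$.
\end{lemma}
\begin{proof}
\textit{Step 1 (Increments of $L$).}
We use the forward--backward decomposition of Lyons and Zheng \cite{LZ}. Let $f'\in C_c^\infty(0,\infty)$ with $0\le f'\le v^{-1/2}$, and put
\[
\mathcal M^\pm=\pm\big(f(\lambda_t)-f(\lambda_0)\big)-\int_0^t\A f(\lambda_s)\,ds .
\]
Then $\mathcal M^+$ is the terminal value of a continuous martingale with bracket at most $t$. Under $\PP_\pi$, reversibility shows that $\mathcal M^-$ has the same law. Since $f(\lambda_t)-f(\lambda_0)=\frac12(\mathcal M^+-\mathcal M^-)$, convexity gives $\E_\pi e^{z(f(\lambda_t)-f(\lambda_0))}\le e^{z^2t/2}$. Letting $f'\uparrow v^{-1/2}$, we obtain from Fatou's lemma
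\begin{equation}\label{gauss}
\E_\pi e^{z(L(\lambda_t)-L(\lambda_0))}\le e^{z^2t/2},\qquad z\in\R .
\end{equation}
Thus $\|D\|_q\le C_q\sqrt\Delta$. Also $\|D\|_q\le2\|L\|_q<\infty$ by Lemma~\ref{facts}(iii). The first claim follows from \eqref{tau}.

\textit{Step 2 (The weight $w=1$).}
Let $x<y$ be the endpoints of $I_1$, and write $\tau J_1(1)=\rho D^2$. If $k=\frac12$, a direct calculation gives $\rho=z\coth z\le1+z$ with $z=\frac14\log(y/x)$. If $k>\frac12$, the inequalities $y-x\le\sigma y^kD$ and $\int_x^yv^{-1}\le D/(\sigma x^k)$ give $\rho\le(y/x)^k$.

In all cases every moment of $\rho$ is bounded uniformly in $\gamma$. For $k<1$ this follows from Lemma~\ref{facts}(iii). For $k=1$ it follows from $y/x=e^{\sigma D}$, \eqref{gauss} and $\delta_1\le K$. Hence $\|J_1(1)\|_q\le C_q$.

\textit{Step 3 (General weights).}
H\"older's inequality on $I_1$ gives $J_1(|w|)^q\le J_1(|w|^{2q})^{1/2}J_1(1)^{q-1/2}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:identity},
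\[
\E_\pi J_1(|w|)^q\le\pi(|w|^{2q})^{1/2}\big(\E_\pi J_1(1)^{2q-1}\big)^{1/2}.\qedhere
\]
\end{proof}

\section{Martingale Approximation of the Estimating Function}\label{sec:mart}
\subsection{A Variance Bound for All Sampling Schemes}
A sum of $j$ centered functions of the chain typically has variance of order $j/\Delta$ for small $\Delta$. For the $U_i(w)$ the factor $1/\Delta$ disappears. We bound the $H_{-1}$ norm of their conditional mean, in the sense of Kipnis and Varadhan \cite{KV}, by applying Lemma~\ref{lem:identity} twice.

\begin{proposition}\label{prop:var}
For all $w\in L^4(\pi)$, $j\ge1$ and $\gamma\in\mathcal G$, we have $\|\sum_{i\le j}U_i(w)\|_2\le C\sqrt j\,\|w\|_4$.
\end{proposition}
\begin{proof}
Put $g(x)=\E_xU_1(w)$. By Lemmas~\ref{lem:identity} and~\ref{lem:moments}, $\pi(g)=0$ and $\|g\|_2\le\|U_1(w)\|_2\le C\|w\|_4$. The variables $U_i(w)-g(X_{i-1})$ are martingale differences, so their sum obeys the stated bound.

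Let $h=(-\A)^{-1}g$, so that $\pi(vh'^2)=2\langle g,h\rangle$. Lemma~\ref{lem:identity} for the weight $wh\in L^1(\pi)$ gives
\[
\langle g,h\rangle=\E_\pi\big[J_1(w)h(X_0)\big]-\pi(wh)
=\E_\pi\big[J_1(w)h(X_0)-J_1(wh)\big]
\le\E_\pi\Big[J_1(|w|)\int_{I_1}|h'|\Big].
\]
The same lemma for the weight $vh'^2$ gives
\[
\E_\pi\Big(\int_{I_1}|h'|\Big)^2\le\E_\pi\Big[|I_1|\int_{I_1}h'^2\Big]=\tau\pi(vh'^2)=2\tau\langle g,h\rangle .
\]
By the Cauchy--Schwarz inequality, $\langle g,h\rangle\le2\tau\|J_1(|w|)\|_2^2\le C\Delta\|w\|_4^2$. The first inequality in \eqref{varsum} completes the proof.
\end{proof}

\subsection{The High-Frequency Expansion}
Let $Z_i=(W_{t_i}-W_{t_{i-1}})/\sqrt\Delta$. This variable is symmetric and independent of $\HH_{i-1}$. Its moments are bounded uniformly in $\gamma$, with $\E Z_i^2=1$ and $\Var(Z_i^2)=\varkappa\ge2$. Put
\begin{equation}\label{defR}
R_i(w)=J_i(w)-w(X_{i-1})Z_i^2,\quad\text{so that}\quad U_i(w)=w(X_{i-1})(Z_i^2-1)+R_i(w).
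\end{equation}
For $w\in C_c^\infty(0,\infty)$, choose $\chi\in C_c^\infty(0,\infty)$ with values in $[0,1]$ and equal to $1$ on an open interval containing $\operatorname{supp}w$. Define
\[
\tilde R_i(w)=\chi(X_{i-1})\chi(X_i)J_i(w)-w(X_{i-1})Z_i^2 .
\]

\begin{lemma}\label{lem:local}
Let $w\in C_c^\infty(0,\infty)$ and $\Delta\le1$. Then $|\E_x\tilde R_1(w)|\le C_w\Delta$ and $\E_x\tilde R_1(w)^2\le C_w\Delta$ for all $x>0$.
\end{lemma}
\begin{proof}
Only $x\in\operatorname{supp}\chi$ matters. The function $\Gamma_x(y)=\chi(x)\chi(y)(y-x)\int_x^yw/v$ is smooth and compactly supported in $(x,y)$. It satisfies
\begin{equation}\label{taylor}
\big|\Gamma_x(y)-w(x)(y-x)^2/v(x)\big|\le C|y-x|^3 .
\end{equation}
In particular $\Gamma_x(x)=0$ and $\A\Gamma_x(x)=w(x)$. Since $\A^2\Gamma_x$ is uniformly bounded, two applications of Dynkin's formula give $\E_x\Gamma_x(\lambda_t)=tw(x)+O(t^2)$. Averaging over $t=\delta_1$ and using \eqref{tau} proves the first bound.

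For $t$ in the support of $\gamma$, Lemma~\ref{facts}(iv), the Burkholder--Davis--Gundy inequality and $|y^k-x^k|\le x^{k-1}|y-x|$ give
\[
\E_x|\lambda_t-x|^q\le C_qt^{q/2},\qquad \E_x|\lambda_t-x-\sigma x^kW_t|^q\le C_qt^q .
\]
Together with \eqref{taylor} and \eqref{tau}, these prove the second bound.
\end{proof}

\begin{proposition}\label{prop:approx}
For each $w\in L^4(\pi)$, we have $\sup_{j\ge1}j^{-1/2}\|\sum_{i\le j}R_i(w)\|_2\to0$ as $\Delta\to0$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:var} and \eqref{defR}, the supremum is at most $C\|w\|_4$. By linearity and density we may therefore assume $w\in C_c^\infty(0,\infty)$.

Then $R_1(w)=\tilde R_1(w)$ unless $I_1$ meets $\operatorname{supp}w$ and has an endpoint at which $\chi\ne1$. That event forces $D\ge c_w$, so by Lemma~\ref{lem:moments} its probability is $O(\Delta^4)$. Hence
\[
\|R_1(w)-\tilde R_1(w)\|_2\le\|J_1(w)\|_4\,\PP_\pi(D\ge c_w)^{1/4}=O(\Delta).
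\]
Let $g(x)=\E_xR_1(w)=\E_xU_1(w)$, which is centered under $\pi$. Lemma~\ref{lem:local} now gives $\|R_1(w)\|_2^2=O(\Delta)$ and $\|g\|_2^2=O(\Delta^2)$. The martingale $\sum_{i\le j}(R_i(w)-g(X_{i-1}))$ thus has second moment $O(j\Delta)$. By \eqref{varsum}, so does $\sum_{i\le j}g(X_{i-1})$.
\end{proof}

\section{Limit Theorems from a Fixed Initial State}\label{sec:limit}
Every sequence of laws in $\mathcal G$ has a subsequence along which $\varkappa$ converges, say to $\varkappa_\infty$, and one of the following holds:
\[
\text{(L) }\inf\Delta>0;\qquad
\text{(H1) }\Delta\to0,\ T\to\infty;\qquad
\text{(H2) }T\to T_\infty\in(0,\infty);\qquad
\text{(H3) }T\to0 .
\]
Put
\[
\phi(x)=\frac{\log(x/x_0)}{s_n},\quad \bar\phi=\frac1n\sum\phi(X_{i-1}),\quad G=\phi-\bar\phi,\quad V_n=\frac1n\sum G(X_{i-1})^2=\frac{S_n^2}{s_n^2}.
\]

\begin{proposition}\label{prop:key}
In each of the four cases, the following hold under $\PP$, in case (L) along a further subsequence.
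\begin{enumerate}[(a)]
\item We have $\bar\phi=O_p(1)$, $\sum U_i(w)=O_p(\sqrt n)$ for $w\in\{1,\phi\}$, and $\sum U_i(\phi^2)=o_p(n)$. Moreover $\sum J_i(e^{c|\phi|})^2=O_p(n)$ for some $c>0$.
\item There are positive random variables $V$ and $\Sigma$, jointly independent of $N$, such that
\[
\Big(n^{-1/2}\sum U_i(G),\ V_n,\ \|U(G)\|_\B^2\Big)\xrightarrow{d}\big(\sqrt\Sigma\,N,\ V,\ \Sigma\big).
\]
\item In cases (H1)--(H3), $\Sigma=\varkappa_\infty V$, and $\sum R_i(w)=o_p(\sqrt n)$ for $w\in\{1,\phi\}$. In case (H1), $n^{-1}\sum g(X_{i-1})\xrightarrow{p}\pi(g)$ for every continuous $g\in L^2(\pi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first note that an array of martingale differences $\xi_i$ with bounded fourth moments satisfies
\begin{equation}\label{blockLLN}
\|\xi\|_\B^2-\frac1n\sum\E[\xi_i^2\mid\HH_{i-1}]\xrightarrow{p}0 .
\end{equation}
Indeed, the variables $(\sum_{i\in B}\xi_i)^2-\sum_{i\in B}\E[\xi_i^2\mid\HH_{i-1}]$ are martingale differences indexed by the blocks. By Burkholder's inequality their second moments are $O(M^2)$, so the left side of \eqref{blockLLN} has second moment $O(M/n)$.

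\medskip\noindent\textit{Step 1 (Cases (H1)--(H3): the remainders).}
Fix $\varepsilon\in(0,1)$ and put $j=\lceil2\varepsilon/\Delta\rceil$. Call an index $i\le n$ \emph{early} if $i\le j$, and \emph{late} otherwise. The event
\[
E_\varepsilon=\{\varepsilon\le t_j\le3\varepsilon\}\cap\{x_0/2\le\lambda_t\le2x_0\text{ for all }t\le3\varepsilon\}
\]
satisfies $\lim_{\varepsilon\to0}\liminf_n\PP(E_\varepsilon)=1$, so it suffices to work on $E_\varepsilon$. We claim that
\begin{equation}\label{rem}
n^{-1/2}\sum R_i(w)\xrightarrow{p}0\ \text{ and }\ \|R(w)\|_\B\xrightarrow{p}0\quad(w=1,\phi),\qquad
n^{-1}\sum R_i(\phi^2)\xrightarrow{p}0,
\end{equation}
and that the last bound in (a) holds.

\emph{Late indices.} For large $n$ these occur only in (H1) and (H2), where $s_n$ is bounded below. Under $\PP_\pi$, their contributions satisfy the claims by Proposition~\ref{prop:approx}, applied to the whole sum and to each block, and by Lemmas~\ref{lem:moments} and~\ref{facts}(iii).

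On $\{t_j\ge\varepsilon\}$ these contributions depend only on the gaps, on $\lambda_\varepsilon$ and on the increments of $W$ after time $\varepsilon$. On the $\sigma$-field so generated, $\PP$ has a density with respect to $\PP_\pi$. By Lemma~\ref{facts}(i), this density is a $\pi$-integrable function of $\lambda_\varepsilon$ that does not depend on $n$. Hence $o_p$ and $O_p$ statements pass from $\PP_\pi$ to $\PP$.

The same argument with \eqref{varsum} proves the last assertion of (c), because in (H1) there are $o(n)$ early terms, and they are bounded on $E_\varepsilon$.

\emph{Early indices.} Let $w$ be one of $1$, $s_n\phi$ and $(s_n\phi)^2$, none of which depends on $n$. Choose $\tilde w\in C_c^\infty(0,\infty)$ equal to $w$ on $[x_0/2,2x_0]$. On $E_\varepsilon$ we have $R_i(w)=\tilde R_i(\tilde w)$ for early $i$. By Lemma~\ref{lem:local}, a sum of $m\le j$ consecutive terms $\tilde R_i(\tilde w)$ has second moment at most $C(m\Delta+m^2\Delta^2)\le Cm\Delta$. So the early indices contribute $O_p(\sqrt\Delta)$ to each of
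\[
n^{-1/2}\sum R_i(w),\qquad\|R(w)\|_\B,\qquad\Big(n^{-1}\sum R_i(w)^2\Big)^{1/2}.
\]
In particular they contribute $O_p(n)$ to $\sum J_i(1)^2$. Since $\Delta/s_n^2=\max(\Delta,1/n)\to0$, the first two claims in \eqref{rem} follow. In (H1) and (H2) the remaining claims follow as well, because $s_n$ is bounded below and $\phi$ is bounded on $[x_0/2,2x_0]$.

In (H3), It\^o's formula gives
\begin{equation}\label{short}
\sup_{t\le2}\big|\phi(\lambda_{tT})-\sigma x_0^{k-1}T^{-1/2}W_{tT}\big|\xrightarrow{p}0 .
\end{equation}
In every case, Kolmogorov's inequality gives
\begin{equation}\label{clock}
\max_{i\le n}|t_i/T-i/n|\xrightarrow{p}0 .
\end{equation}
So in (H3) we have $\max_i\sup_{I_i}|\phi|=O_p(1)$ and $\max_i\operatorname{osc}_{I_i}(\phi^2)=o_p(1)$. The first fact gives the last bound in (a). The two together give the third claim in \eqref{rem}, because
\[
|R_i(\phi^2)|\le\phi(X_{i-1})^2|R_i(1)|+J_i(1)\operatorname{osc}_{I_i}(\phi^2).
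\]

\medskip\noindent\textit{Step 2 (Cases (H1)--(H3): the martingale part).}
Put $f=(1,\phi)^\top$, $\xi_i=f(X_{i-1})(Z_i^2-1)$ and $H_n=n^{-1}\sum(ff^\top)(X_{i-1})$. We claim that
\begin{equation}\label{joint}
\Big(n^{-1/2}\sum\xi_i,\ H_n\Big)\xrightarrow{d}\big((\varkappa_\infty H)^{1/2}\mathbf N,\ H\big),
\end{equation}
where $H$ is almost surely positive definite and $\mathbf N$ is an independent standard normal vector. We also claim that, for each $e\in\R^2$,
\begin{equation}\label{quad}
\|e^\top\xi\|_\B^2-\varkappa\,e^\top H_ne\xrightarrow{p}0,\qquad n^{-1}\sum\phi(X_{i-1})^2(Z_i^2-1)\xrightarrow{p}0 .
\end{equation}

In (H1) and (H2), the moments of $\phi(X_i)$ are bounded uniformly in $i$ and $n$ by Lemma~\ref{facts}(iv). In (H3), $\max_i|\phi(X_i)|=O_p(1)$. Truncating $\phi$ at a high level therefore changes the quantities in \eqref{joint} and \eqref{quad} by amounts that are small in probability, uniformly for large $n$. We may thus prove the convergences for truncated $\phi$ and then remove the truncation.

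Now \eqref{quad} follows from \eqref{blockLLN} and orthogonality. In (H1) we have $H_n\xrightarrow{p}H=\pi(ff^\top)$, and \eqref{joint} is the martingale central limit theorem \cite[Corollary 3.1]{HaH}.

In (H2) and (H3), note that $Z_i$ and $Z_i^2-1$ are uncorrelated. Donsker's theorem for triangular arrays and \eqref{clock} give
\[
\Big(T^{-1/2}W_{tT},\ n^{-1/2}\sum_{i\le nt}(Z_i^2-1)\Big)_{t\le1}\xrightarrow{d}\big(W^{(1)},\sqrt{\varkappa_\infty}\,W^{(2)}\big)
\]
with independent Wiener processes $W^{(1)}$ and $W^{(2)}$. Jointly with this, the truncation of $\phi(X_{\lfloor nt\rfloor})$ converges to that of a process $Y_t$ determined by $W^{(1)}$. In (H3), $Y=\sigma x_0^{k-1}W^{(1)}$ by \eqref{short}. In (H2), path continuity lets us replace $T$ by $T_\infty$. The first component then has a fixed law, so any measurable function of it may be adjoined, and we adjoin $Y_t=\log(\lambda_{tT_\infty}/x_0)/\sqrt{1\wedge T_\infty}$.

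Stochastic integrals converge jointly with their integrands and integrators when the latter are martingales with bounded second moments \cite[Theorem 2.2]{KP}. This proves \eqref{joint} with $H=\int_0^1(1,Y_t)^\top(1,Y_t)\,dt$. This matrix is positive definite because $Y$ is not constant.

By polarization, the first part of \eqref{quad} also holds for the tight random vector $e=(-\bar\phi,1)^\top$. For this vector $e^\top f=G$ and $e^\top H_ne=V_n$. Combining \eqref{defR}, \eqref{rem}, \eqref{joint} and \eqref{quad} proves (a)--(c).

\medskip\noindent\textit{Step 3 (Case (L)).}
Here $s_n=1$ for large $n$, and $\tau$ is bounded below. We may work under $\PP_\pi$. Indeed, for fixed $j$ the first $j$ terms of all sums are tight by Lemma~\ref{facts}(iv), so they affect none of the assertions. By Lemma~\ref{facts}(i), the total variation distance between the laws of $(X_i)_{i\ge j}$ under $\PP$ and $\PP_\pi$ tends to $0$ as $j\to\infty$, uniformly in $n$.

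Part (a) follows from Lemma~\ref{lem:moments} and Proposition~\ref{prop:var}. By \eqref{varsum}, $\bar\phi\xrightarrow{p}\pi(\phi)$ and $V_n\xrightarrow{p}V=\Var_\pi(\log)$. Proposition~\ref{prop:var} also gives $\|U(1)\|_\B=O_p(1)$. In (b) we may therefore replace $G$ by $w=\phi-\pi(\phi)$.

Let $g(x)=\E_xU_1(w)$ and $h=\sum_{r\ge0}P^rg$. By \eqref{tau} and the spectral gap, the operator $g\mapsto P^rg-\pi(g)$ has norm at most $(1-c)^r$ on $L^2(\pi)$. Its norm on $L^\infty(\pi)$ is at most $2$. Interpolation gives $\|h\|_4\le C\|g\|_4\le C$. Hence
\[
\xi_i=U_i(w)+h(X_i)-h(X_{i-1})
\]
are stationary martingale differences with bounded fourth moments. Pass to a subsequence along which $\E_\pi\xi_1^2\to\Sigma$. By \eqref{varsum}, the averaged conditional variances converge to $\Sigma$ in probability. The martingale central limit theorem and \eqref{blockLLN} give the convergence in (b) with $\xi_i$ in place of $U_i(w)$. The telescoping terms contribute $O_p(1)$ to the sum and $O_p(M^{-1/2})$ to the seminorm, so the convergence holds for $U_i(w)$ as well.

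It remains to show that $\Sigma>0$. Since $(X_0,X_1)$ is exchangeable, $\|\xi_1\|_2$ is at least the norm of the symmetric part of $\xi_1$, which is $J_1(w)-\frac12(w(X_0)+w(X_1))$. Choose an interval $I$ on which $w\ge1$, so short that $|J_1(w)|\le\frac12$ whenever $X_0,X_1\in I$. One interval serves for all large $n$, since $\tau$ is bounded below. As $P$ is positive semidefinite and fixes constants,
\[
\E_\pi\xi_1^2\ge\tfrac14\langle\one_I,P\one_I\rangle\ge\tfrac14\pi(I)^2>0.\qedhere
\]
\end{proof}

\section{Asymptotic Behavior of the Elasticity Estimators}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:uniform}}
Since $\Phi$ is continuous, it suffices to argue along the subsequences of Proposition~\ref{prop:key}.

\medskip\noindent\textit{Step 1 (Linearization).}
With $\eta=s_n(\kappa-k)$ we have $\mathcal C_n(\kappa)=\sigma^2\tau e^{2k\bar\ell}\sum J_i(e^{-2\eta G})$. So $\hat\eta=s_n(\hat k_n-k)$ is the zero of the strictly decreasing function $\Psi(\eta)=\sum J_i(Ge^{-2\eta G})$. With $c$ as in Proposition~\ref{prop:key}(a) and $|\eta|\le c/4$,
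\[
\big|Ge^{-2\eta G}-G+2\eta G^2\big|\le C\eta^2e^{c|G|}.
\]
We have $\sum J_i(G)=\sum U_i(G)$, because $\sum G(X_{i-1})=0$. Proposition~\ref{prop:key}(a) gives $n^{-1}\sum J_i(G^2)=V_n+o_p(1)$ and $\sum J_i(e^{c|G|})^2=O_p(n)$. Hence, uniformly for bounded $z$,
\[
n^{-1/2}\Psi(z/\sqrt n)=n^{-1/2}\sum U_i(G)-2zV_n+o_p(1).
\]
The first term on the right is tight, $V_n$ has a positive limit in law, and $\Psi$ is monotone. It follows that $\sqrt n\,\hat\eta=O_p(1)$ and
\begin{equation}\label{linear}
r_n(\hat k_n-k)=\sqrt n\,\hat\eta=\frac{n^{-1/2}\sum U_i(G)}{2V_n}+o_p(1).
\end{equation}

\medskip\noindent\textit{Step 2 (Negligibility of the plug-in error).}
In the same notation,
\[
\frac{\hat U_i}{s_n}=\frac{J_i(Ge^{-2\hat\eta G})}{n^{-1}\sum_jJ_j(e^{-2\hat\eta G})}-G(X_{i-1}).
\]
The denominator is $1+O_p(n^{-1/2})$, since $\hat\eta=O_p(n^{-1/2})$ and $\sum U_j(1)=O_p(\sqrt n)$. Therefore
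\[
|\hat U_i/s_n-U_i(G)|\le O_p(n^{-1/2})\,J_i(e^{c|G|}),
\]
where the $O_p$ factor does not depend on $i$. By \eqref{block}, $\|\hat U/s_n-U(G)\|_\B^2=O_p(M/n)$. Thus
\[
r_n\hat e_n=\frac{\|U(G)\|_\B}{2V_n}+o_p(1).
\]
Together with \eqref{linear} and Proposition~\ref{prop:key}(b), this shows that $r_n\hat e_n$ converges in law to $\sqrt\Sigma/(2V)>0$, and that $(\hat k_n-k)/\hat e_n\xrightarrow{d}N$.\qed

\subsection{Proof of Theorem~\ref{thm:hf}}
The first assertion follows from \eqref{linear} and $\Sigma=\varkappa_\infty V$. For the others we are in case (H1), with $s_n=1$ and $\varkappa=2$. The difference $\tilde k_n-k$ is the zero of the decreasing function $\eta\mapsto\sum J_i(e^{-2\eta\log}\log)-n\bar\ell$. Step~1 above applies to it, with $\log=\phi+\log x_0$ in place of $G$. By Proposition~\ref{prop:key}(c), the two normalized errors are equal, up to $o_p(1)$, to
\begin{equation}\label{influence}
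\frac1{\sqrt n}\sum w(X_{i-1})(Z_i^2-1),\quad\text{with}\quad
w=\frac{\log-\pi(\log)}{2\Var_\pi(\log)}\ \text{ for }\hat k_n,\quad
w=\frac{\log}{2\pi(\log^2)}\ \text{ for }\tilde k_n .
\end{equation}

Let $A\in\mathcal F_t$ have positive probability. The terms with $(i-1)\Delta<t$ are negligible, and the others are martingale differences under $\PP(\cdot\mid A)$. By the martingale central limit theorem, \eqref{influence} converges under $\PP(\cdot\mid A)$ to $\mathcal N(0,2\pi(w^2))$. As $t$ and $A$ are arbitrary, the convergence is stable.\qed

\subsection{Proof of Proposition~\ref{prop:NS}}
By Proposition~\ref{prop:key}(c), $m_n(q)\xrightarrow{p}\int x^q\pi(dx)$ for each $q$. The convergence is locally uniform, because $m_n$ is convex. With $h(x)=x^{2-2k}$ we have $vh'^2=4\sigma^2(1-k)^2h$. Hence
\[
k_n^{\rm NS}\xrightarrow{p}1-\frac{\sigma^2(1-k)^2\pi(h)}{b\Var_\pi(h)}=1-\frac{\pi(vh'^2)}{4b\Var_\pi(h)}.
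\]
Since $h$ is not affine, \eqref{poincare} is strict, and the limit is smaller than $\frac12$.\qed

\section{Lower Bounds via an Augmented Experiment}\label{sec:lower}
Let $\frac12<k<1$. We add to the data the times $t_i$ and the bridges of the Lamperti-transformed path between them. The resulting density is the integrand in the formula of Dacunha-Castelle and Florens-Zmirou \cite{DF}, and the same augmentation is used for simulation in \cite{RS}. For each parameter, the original data are a marginal of the augmented data. Lower bounds for the augmented experiment therefore apply to the original one.

\subsection{One Transition}
Fix a sufficiently small $\theta\in\R^2$, and put $\psi=\theta_1+\theta_2\log$. For $\epsilon\in[0,1]$, consider the diffusion coefficient $\varsigma_\epsilon(x)=\sigma x^ke^{\epsilon\psi(x)}$. It corresponds to the scale $\sigma e^{\epsilon\theta_1}$ and the elasticity $k_\epsilon=k+\epsilon\theta_2$, which stays in a fixed compact subset of $(\frac12,1)$.

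The map $\Lambda_\epsilon(x)=\int_0^x\varsigma_\epsilon^{-1}$ is a bijection of $(0,\infty)$. The process $\Lambda_\epsilon(\lambda)$ has unit diffusion coefficient and drift
\[
\beta_\epsilon(y)=c_1y^{-\nu}-c_2y^{-1}-c_3y,\qquad \nu=\frac{k_\epsilon}{1-k_\epsilon}>1,
\]
where the $c_j>0$ depend smoothly on the parameters. The function $Q_\epsilon=\frac12(\beta_\epsilon^2+\beta_\epsilon')$ is bounded below uniformly in $\epsilon$, and $Q_\epsilon(y)\sim\frac12c_1^2y^{-2\nu}$ as $y\to0$.

Fix a starting point $x$ and a gap $\delta$. For $y>0$ and a continuous path $\mathfrak b$ vanishing at $0$ and $\delta$, put
\[
\omega_t=\Big(1-\frac t\delta\Big)\Lambda_\epsilon(x)+\frac t\delta\Lambda_\epsilon(y)+\mathfrak b_t,\qquad
z=\frac{\Lambda_\epsilon(y)-\Lambda_\epsilon(x)}{\sqrt\delta}.
\]
The augmented observation is the pair $(y,\mathfrak b)$ for which $\omega=\Lambda_\epsilon(\lambda)$ on $[0,\delta]$. Apply Girsanov's theorem and It\^o's formula to paths staying in $[1/m,m]$, and let $m\to\infty$. This shows that the pair has the following density with respect to the product of Lebesgue measure and the Brownian bridge law:
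\[
p_\epsilon=\frac{\one_{\{\min\omega>0\}}}{\varsigma_\epsilon(y)\sqrt{2\pi\delta}}
\exp\Big\{-\frac{z^2}2+\int_x^y\frac{\beta_\epsilon\circ\Lambda_\epsilon}{\varsigma_\epsilon}-\int_0^\delta Q_\epsilon(\omega_t)\,dt\Big\}.
\]
Let $\mathcal S_\epsilon=\partial_\epsilon\log p_\epsilon$ where $p_\epsilon>0$, and $\mathcal S_\epsilon=0$ elsewhere. We write $\|\cdot\|$ for the $L^2$ norm of the reference measure. The symbol $\mathcal P$ denotes a bound of the form $C(1+x+x^{-1}+\delta)^C$, with $C$ independent of $\theta$ and $\epsilon$.

\begin{lemma}\label{lem:score}
For almost every $(y,\mathfrak b)$, the map $\epsilon\mapsto\sqrt{p_\epsilon}$ is absolutely continuous with derivative $\frac12\mathcal S_\epsilon\sqrt{p_\epsilon}$. Moreover, with $Z=W_\delta/\sqrt\delta$ regarded as a function of $(y,\mathfrak b)$ under $\epsilon=0$,
\begin{align}
\|\mathcal S_\epsilon\sqrt{p_\epsilon}\|&\le\big(|\psi(x)|+|\theta|\sqrt\delta\big)\mathcal P,\label{info}\\
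\big\|\sqrt{p_1}-\sqrt{p_0}-\tfrac12\psi(x)(Z^2-1)\sqrt{p_0}\big\|&\le|\theta|\big(|\theta|+\sqrt\delta\big)\mathcal P.\label{dqm}
\end{align}
\end{lemma}
\begin{proof}
\textit{Step 1 (The score).}
Write $O_*(r)$ for a variable whose $L^q$ norm under $p_\epsilon$ is at most $r\mathcal P$ for each $q$, with $\mathcal P$ depending on $q$. By Lemma~\ref{facts}(iv), $y-x=O_*(\sqrt\delta)$ and $z=W_\delta/\sqrt\delta+O_*(\sqrt\delta)$. Consequently
\[
\partial_\epsilon z=-\delta^{-1/2}\int_x^y\psi/\varsigma_\epsilon=-\psi(x)z+O_*(|\theta|\sqrt\delta).
\]
The $\epsilon$-derivatives of the two integrands in the exponent of $p_\epsilon$ are bounded by $|\theta|$ times sums of products of real powers of $x$, $y$ and $\lambda_t$. The derivatives of the two integrals are therefore $O_*(|\theta|\sqrt\delta)$. Since $\partial_\epsilon\log\varsigma_\epsilon(y)=\psi(y)$, we obtain
\begin{equation}\label{score}
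\mathcal S_\epsilon=\psi(x)(z^2-1)+O_*(|\theta|\sqrt\delta).
\end{equation}
This proves \eqref{info}.

\textit{Step 2 (Absolute continuity).}
Fix $(y,\mathfrak b)$ with $\mathfrak b$ H\"older continuous of every order below $\frac12$. The map $\epsilon\mapsto p_\epsilon$ is positive and $C^1$ on the open set where $\min\omega>0$, and it vanishes elsewhere.

Suppose that $\min\omega=\omega_{t_*}=0$ at some $\epsilon$. Then $\omega_t\le C|t-t_*|^{1/(2\nu)}$, so $\int Q_\epsilon(\omega_t)\,dt=\infty$, with the convention $Q_\epsilon(0)=\infty$. Fatou's lemma shows that $p_{\epsilon'}\to0$ as $\epsilon'\to\epsilon$. Hence $\sqrt{p_\epsilon}$ is continuous in $\epsilon$.

By \eqref{info} and Fubini's theorem, $\int_0^1|\mathcal S_\epsilon|\sqrt{p_\epsilon}\,d\epsilon<\infty$ almost everywhere. A continuous function that is $C^1$ off its zero set, with integrable derivative there, is the integral of that derivative. This proves the first claim.

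\textit{Step 3 (Expansion).}
By Step~2 and \eqref{score}, $\sqrt{p_1}-\sqrt{p_0}$ differs in norm by at most $|\theta|\sqrt\delta\,\mathcal P$ from
\[
\tfrac12\psi(x)\int_0^1(z^2-1)\sqrt{p_\epsilon}\,d\epsilon .
\]
The integrand has $\epsilon$-derivative $\{2z\,\partial_\epsilon z+\frac12(z^2-1)\mathcal S_\epsilon\}\sqrt{p_\epsilon}$, whose norm is at most $|\theta|\mathcal P$. Replace the integrand by its value at $\epsilon=0$, and then $z$ by $Z$. Since $|\psi(x)|\le|\theta|\mathcal P$, this gives \eqref{dqm}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Given the times, the augmented data have density $\prod_ip_\epsilon^{(i)}$, where the $i$th factor has $x=X_{i-1}$ and $\delta=\delta_i$.

\medskip\noindent\textit{Part (i).}
Take $\theta=(-\eta\log x_0,\eta)$, so that $\psi(x)=\eta\log(x/x_0)$. Since $\int p_\epsilon=1$, Lemma~\ref{lem:score} and Fubini's theorem show that the scores $\mathcal S_\epsilon^{(i)}$ are martingale differences for almost every $\epsilon$. The total variation distance $d_{\rm TV}$ between the two laws is at most the $L^2$ distance between their root densities. Therefore
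\[
d_{\rm TV}^2\le\frac14\int_0^1\sum\E_\epsilon\big(\mathcal S_\epsilon^{(i)}\big)^2d\epsilon .
\]
Lemma~\ref{facts}(iv) gives $\E_\epsilon\log^4(\lambda_t/x_0)\le C(1\wedge t)^2$. With \eqref{info} and $\E(1\wedge t_{i-1})\le1\wedge T$, we obtain
\[
d_{\rm TV}^2\le C\eta^2n\big((1\wedge T)+\Delta\big)\le C\eta^2r_n^2,
\]
because $\Delta\le K\wedge T$. For small $c$ this yields $d_{\rm TV}\le\frac12$. The two error probabilities then sum to at least $1-d_{\rm TV}\ge\frac12$.

\medskip\noindent\textit{Part (ii).}
Take $\theta=\vartheta/\sqrt n$, and put $\psi_i=\psi(X_{i-1})$ and $\zeta_i=(p_1^{(i)}/p_0^{(i)})^{1/2}-1$. Let $\alpha_i$ be the right side of \eqref{dqm} for the $i$th transition. By Lemma~\ref{facts}(iv),
\[
\sum\E\alpha_i^2\le C(n^{-1}+\Delta)\to0,\qquad\sum\E\psi_i^2=O(1),\qquad\sum\E\psi_i^4\to0 .
\]
By \eqref{dqm}, $\zeta_i-\frac12\psi_i(Z_i^2-1)$ has conditional second moment at most $\alpha_i^2$, and
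\[
\E[\zeta_i\mid\HH_{i-1}]=-\tfrac12\Big\|\sqrt{p_1^{(i)}}-\sqrt{p_0^{(i)}}\Big\|^2=-\tfrac14\psi_i^2+O(|\psi_i|\alpha_i+\alpha_i^2).
\]
Hence $\max_i|\zeta_i|=o_p(1)$, and
\[
\sum\zeta_i=\tfrac12\sum\psi_i(Z_i^2-1)-\tfrac14\sum\psi_i^2+o_p(1),\qquad
\sum\zeta_i^2=\tfrac12\sum\psi_i^2+o_p(1).
\]
With $f=(1,\log)^\top$ and $\mathcal I=2\pi(ff^\top)$, that is, twice the $\pi$-mean of $ff^\top$, the log-likelihood ratio is
\[
2\sum\log(1+\zeta_i)=\vartheta^\top\frac1{\sqrt n}\sum f(X_{i-1})(Z_i^2-1)-\tfrac12\vartheta^\top\mathcal I\vartheta+o_p(1).
\]
The normalized sum converges to $\mathcal N(0,\mathcal I)$, so the augmented experiment is locally asymptotically normal.

The H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW} bounds the left side in (ii) below by the expected loss of a centered normal variable with variance $(\mathcal I^{-1})_{22}=1/(2\Var_\pi(\log))$. In the submodel $\vartheta_1=0$, the variance is $1/\mathcal I_{22}=1/(2\pi(\log^2))$.

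Finally, \eqref{influence} has asymptotic covariance $\vartheta_2$ with the log-likelihood ratio, for $\hat k_n$ in the full model and for $\tilde k_n$ in the submodel. By Le Cam's third lemma, the normalized errors have the limits of Theorem~\ref{thm:hf} under every such $\vartheta$. This gives equality in both bounds.\qed

\appendix
\section{Preliminaries: Standard Properties of the CKLS Process}\label{app}
\begin{lemma}\label{facts}
Under Assumption~\ref{ass1}, the following hold.
\begin{enumerate}[(i)]
\item \textbf{Solution and ergodicity.} Equation \eqref{sde} has a unique strong solution. It is nonnegative, nonexplosive and nondecreasing in its initial value, and it is strictly positive if $k>\frac12$. Its mean is $\E_x\lambda_t=a/b+(x-a/b)e^{-bt}$. For $t>0$ the law of $\lambda_t$ is absolutely continuous. As $t\to\infty$ it converges in total variation to
\[
\pi(x)\propto\frac1{v(x)}\exp\int_1^x\frac{2(a-bu)}{v(u)}\,du .
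\]
\item \textbf{Reversibility.} Under $\PP_\pi$ the process is reversible. Its generator $\A$ is self-adjoint on $L^2(\pi)$ and acts as $(a-bx)\partial_x+\frac12v\,\partial_x^2$. Every $h$ in its domain is locally absolutely continuous, with $\langle h,-\A h\rangle=\frac12\pi(vh'^2)$.
\item \textbf{The invariant law.} We have $(v\pi)'=2(a-bx)\pi$, and $v\pi$ vanishes at $0$ and at $\infty$. There is $c>0$ with $\pi(e^{c|\log|})<\infty$. The law $\pi$ has all positive moments if $k<1$, and all negative moments if $k>\frac12$.
\item \textbf{Moment bounds.} With $c$ as in (iii), $\sup_t\E_{x_0}e^{c|\log\lambda_t|}<\infty$. For $q\ge1$ we have $\E_x\lambda_t^q\le C_q(1+x^q)$, for all $t$ if $k<1$ and for $t\le K$ if $k=1$. If $\frac12<k<1$, then also $\sup_t\E_x\lambda_t^{-q}\le C_q(1+x^{-q})$, and both constants are locally uniform in $(\sigma,k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
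Parts (i) and (ii) are standard facts on one-dimensional diffusions whose boundaries are inaccessible or instantaneously reflecting. See \cite{AP}, \cite[Chapter V]{RW} and, for the Dirichlet form, \cite{Fuk}. Part (iii) is read off from the formula for $\pi$.

For (iv), let $f\ge0$ be monotone. Then $P_tf$ is monotone by (i), so
\[
P_tf(x_0)\le\frac{\pi(f)}{\min\{\pi((0,x_0)),\,\pi((x_0,\infty))\}}.
\]
Taking $f(x)=x^{\pm c}$ gives the first claim. For the others, the inequality $\A f\le C-c'f$ holds with some $c'>0$ for $f=x^q$ if $k<1$, and for $f=x^{-q}$ if $\frac12<k<1$. The dominant terms are $-qbx^q$ at infinity and $-qax^{-q-1}$ at zero, respectively, and the constants are locally uniform in the parameters. For $k=1$ we have $\A x^q\le C(1+x^q)$. Localization, It\^o's formula and Fatou's lemma give the bounds.
\end{proof}

\end{document}
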